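# Certifying Vicinity-Informed Transfer under Covariate Shift: Half the Margin Is the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The vicinity-informed dissimilarity of Fujikawa et al. (2024) explains how a classifier can succeed outside the support of the source distribution. However, it depends on the regression function at points where no label may have been observed. This paper asks whether the learner can certify that success from its data. We let the vicinity consume a fraction $\lambda$ of the margin and determine the optimal width of a confidence bound on the excess error that is valid whether or not transfer succeeds. The original choice $\lambda=1/2$ turns out to be critical. Below it, certification is as fast as learning. Above it, source labels still accelerate learning but do not improve the worst-case rate of certification. At the threshold, the optimal width is a weighted geometric mean of the source and target rates. One nearest neighbor procedure attains all three regimes without knowing which one holds. The same threshold decides whether adaptation to an unknown transfer-exponent costs a logarithm.

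## 1 Introduction

Under covariate shift (Shimodaira, 2000), a source distribution $P$ and a target distribution $Q$ share a regression function $\eta$ but have different input marginals $P_X$ and $Q_X$. Transfer is most valuable when target labels are scarce, which is also when its outcome is hardest to check on held-out data. This paper studies when a learner can know that transfer has worked.

Pathak et al. (2022) quantify the difficulty of transfer on a metric space $(\mathcal X,\rho)$ by
$$\Delta_{\mathrm{PMW}}(P,Q;r)=\int\frac{Q_X(dx)}{P_X(B(x,r))}.$$
Like the transfer-exponent of Kpotufe and Martinet (2021), this quantity involves only the marginals. It is infinite for small $r$ when the target leaves the source support.

Fujikawa et al. (2024) remove this obstacle by moving the center of the ball within a vicinity of $x$. Suppose that $\eta$ is $(L,\alpha)$-Hölder, and call $g=|\eta-1/2|$ the margin. For $\lambda\in[0,1]$, let
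$$\mathcal V_\lambda(x)=\{x':L\rho(x,x')^\alpha<\lambda g(x)\}\cup\{x\},\qquad
\Delta_\lambda(P,Q;r)=\int\inf_{x'\in\mathcal V_\lambda(x)}\frac{1}{P_X(B(x',r))}\,Q_X(dx).$$
Their measure is $\Delta_{1/2}$, while $\Delta_0=\Delta_{\mathrm{PMW}}$. They show that polynomial growth of $\Delta_{1/2}$ in $1/r$ gives consistency in the source sample size.

This hypothesis is of a new kind. It asserts that the margin is large at target points far from the source, and source labels do not measure the margin there. It is therefore unclear whether a learner whose problem satisfies the hypothesis can ever find out that its classifier is accurate.

A short calculation suggests a threshold. If $L\rho(x,x')^\alpha=\lambda g(x)$, then the margin at $x'$ is at least $(1-\lambda)g(x)$, so the two Bayes labels agree whenever $\lambda<1$. To prove this agreement from $\eta(x')$, the learner must apply the Hölder condition again on the way back to $x$, which leaves only $(1-2\lambda)g(x)$. At $\lambda=1/2$ no slack remains to absorb sampling error.

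**Our certificates and contributions.** A certificate is a data-dependent bound on the excess error whose validity requires only the Hölder condition. Its width is its expected size on the target. Let $R_P$ and $R_Q$ be the learning rates of the source and target samples, defined in (2).

- We determine the optimal width, uniformly in $\lambda$.

  **Theorem 1 (Informal).** *Suppose that $\eta$ is Lipschitz and $R_P\le R_Q$. For an explicit $\theta\in(0,1)$, the optimal width has order*
  $$R_P\ \text{ if }\lambda<\tfrac12,\qquad R_P^{\theta}R_Q^{1-\theta}\ \text{ if }\lambda=\tfrac12,\qquad R_Q\ \text{ if }\lambda>\tfrac12 .$$

- We construct one procedure that attains these widths on every compact metric space. Its only inputs are the sample, $(L,\alpha)$ and the confidence level. Its classifier also improves the excess error bound of Fujikawa et al. (2024) under their assumptions.

- We prove that adaptation to the transfer-exponent is free for $\lambda\le1/2$ and costs exactly a factor $\log n_P$ in the source sample size $n_P$ for $1/2<\lambda<1$.

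Complete proofs are in Appendix A.

## 2 Preliminaries

**Notations.** We write $B(x,r)$ for the closed ball, $s_+=\max\{s,0\}$ and $s_-=(-s)_+$. Negative powers of zero are infinite. The positive constants $c$ and $C$ may change between occurrences. They never depend on the sample sizes or on the pair within a given class, and they depend on $\lambda$ only where stated.

### 2.1 Classification under Covariate Shift

Let $(\mathcal X,\rho)$ be a compact metric space of diameter at most one. Fix $L>0$ and $\alpha\in(0,1]$, and put $D(x,x')=L\rho(x,x')^\alpha$, which is also a metric.

Distributions $P,Q$ on $\mathcal X\times\{0,1\}$ form a *Hölder pair* if they share a regression function $\eta:\mathcal X\to[0,1]$ with $|\eta(x)-\eta(x')|\le D(x,x')$. The learner observes $n_P\ge1$ draws from $P$ and $n_Q\ge0$ draws from $Q$, all independent.

### 2.2 Excess Error and Certificates

Let $h^*=\mathbb 1\{\eta\ge1/2\}$. The excess error of a classifier $h$ on a test marginal $\nu$ is
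$$\mathcal E_\nu(h)=2\int g\,\mathbb 1\{h\ne h^*\}\,d\nu,$$
and $\mathcal E_Q$ stands for $\mathcal E_{Q_X}$. Fix $\delta\in(0,1/4]$.

**Definition 1 (Certified classifier).** A certified classifier consists of sample-dependent functions $\hat h:\mathcal X\to\{0,1\}$ and $\hat u:\mathcal X\to[0,\infty)$ such that, for every Hölder pair and every probability measure $\nu$,
$$\Pr\Big(\mathcal E_\nu(\hat h)\le\int\hat u\,d\nu\Big)\ge1-\delta .$$
Its *width* is $\mathbb E\int\hat u\,dQ_X$.

The definition covers the whole target, any fixed subpopulation and any single query. We also consider a weaker requirement.

**Definition 2 (Scalar certificate).** A scalar certificate for $\hat h$ is a function $\hat U\ge0$ of the sample and the two marginals such that $\Pr(\mathcal E_Q(\hat h)\le\hat U)\ge1-\delta$ for every Hölder pair.

A certified classifier yields the scalar certificate $\int\hat u\,dQ_X$. Evaluating this integral requires no further labels.

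### 2.3 Difficulty of Transfer

A certificate must be valid for all Hölder pairs, but it need only be narrow for favorable ones. Fix $\beta>0$ and $M\ge1$.

**Definition 3.** For $\tau,\psi\in[0,\infty)$, the class $\mathcal C_\lambda(\tau,\psi)$ consists of the Hölder pairs such that, for all $t>0$ and $r\in(0,1]$,
$$Q_X(g\le t)\le Mt^\beta,\qquad\Delta_\lambda(P,Q;r)\le Mr^{-\tau},\qquad\Delta_0(Q,Q;r)\le Mr^{-\psi}.\tag{1}$$

The first condition is Tsybakov's noise condition with no mass on $\{g=0\}$. In the terminology of Fujikawa et al. (2024), $\tau$ is a $\Delta_\lambda$-transfer-exponent and $\psi$ is a $\Delta_{\mathrm{PMW}}$-self-exponent. Every marginal on $[0,1]^d$ admits $\psi=d$. The classes increase with $\lambda$, $\tau$ and $\psi$.

Our upper bounds hold on every $\mathcal X$. Lower bounds are stated in the *cube setting*: $\mathcal X=[0,1]^d$ with the supremum norm, $\psi\le\min\{d,\tau+\alpha\beta\}$, and $M$ larger than a constant depending on $(L,\alpha,\beta,\tau,d)$. They hold even for learners that know both marginals.

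## 3 Main Result

We first characterize the optimal width, and then turn to scalar certificates and adaptation.

**Source and target rates.** Define
$$\epsilon_P=n_P^{-\frac1{2+\beta+\tau/\alpha}},\qquad\epsilon_Q=\max\{1,n_Q\}^{-\frac1{2+\beta+\psi/\alpha}},\qquad R_P=\epsilon_P^{1+\beta},\qquad R_Q=\epsilon_Q^{1+\beta}.\tag{2}$$
The critical exponent is
$$\theta=\frac{2+\beta+\tau/\alpha}{(2+\tau)(1+\beta)},\qquad\text{so that}\qquad R_P^\theta=n_P^{-1/(2+\tau)}.$$
We have $\theta<1$ exactly when $\beta(1+\tau)>\tau(1/\alpha-1)$, and in particular whenever $\alpha=1$. Put
$$\mathcal R_\lambda=(2\lambda-1)_+R_Q+\begin{cases}\min\big\{R_Q,\ R_P^\theta R_Q^{1-\theta},\ (1-2\lambda)_+^{1-1/\theta}R_P\big\}&\text{if }\theta<1,\\[2pt] \min\{R_P,R_Q\}&\text{if }\theta\ge1.\end{cases}$$

**Our characterization.**

**Theorem 2.** *There is a certified classifier, depending only on $(L,\alpha,\delta)$, such that for all $\lambda\in[0,1]$ and all pairs in $\mathcal C_\lambda(\tau,\psi)$,*
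$$\mathbb E\int\hat u\,dQ_X\le C\begin{cases}\mathcal R_\lambda\log(2n_P)&\text{if }\theta=1,\\ \mathcal R_\lambda&\text{otherwise.}\end{cases}$$
*In the cube setting, every certified classifier has width at least $c\mathcal R_\lambda$ at some pair in $\mathcal C_\lambda(\tau,\psi)$.*

For $\theta<1$ and $R_P\le R_Q$, the theorem has the following consequences.

1. For fixed $\lambda<1/2$, the optimal width has order $R_P$. Certification is as fast as learning, even without support containment.
2. For $\lambda=1/2$, it has order $R_P^\theta R_Q^{1-\theta}$. Without target labels this is $n_P^{-1/(2+\tau)}$, however large $\beta$ is. Target samples too small to affect the learning rate still improve the certificate polynomially.
3. For fixed $\lambda>1/2$, it has order $R_Q$, however large the source sample is.
4. The critical rate holds throughout the window $|2\lambda-1|\le(R_P/R_Q)^\theta$.

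**Scalar certificates.** The threshold persists if only the overall target error must be certified.

**Theorem 3.** *In the cube setting, every classifier $\hat h$ with a scalar certificate $\hat U$ satisfies the following bounds, where the suprema are over $\mathcal C_\lambda(\tau,\psi)$.*

1. *Both $\sup\mathbb E\hat U$ and $\sup\mathbb E\,\mathcal E_Q(\hat h)$ are at least $c\min\{R_P,R_Q\}$.*
2. *$\sup\mathbb E\hat U\ge c\mathcal R_\lambda^0$, where $\mathcal R^0_\lambda$ is $\mathcal R_\lambda$ computed with $\psi=0$.*
3. *If $\lambda>1/2$, then $\sup\mathbb E\hat U\ge R_Q\exp\big(-C\sqrt{\log(n_Q+3)}\big)$, where $C$ may depend on $\lambda$.*

Thus the exponents in Theorem 2 are optimal for scalar certificates at every fixed $\lambda\ne1/2$. They are also optimal at $\lambda=1/2$ when $n_Q$ is bounded or $\psi=0$.

**Adaptation.** Let $\kappa=(1+\beta)/(2+\beta+\tau/\alpha)$, so that $R_P=n_P^{-\kappa}$.

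**Theorem 4.**

1. *Suppose that a Hölder pair satisfies $Q_X(0<g\le t)\le Mt^\beta$, $\Delta_{1/2}(P,Q;r)\le Mr^{-\tau}$ and $\Delta_{1/2}(Q,Q;r)\le Mr^{-\psi}$ for all $t>0$ and $r\in(0,1]$. Then the classifier of Theorem 2 satisfies $\mathbb E\,\mathcal E_Q(\hat h)\le C\min\{R_P,R_Q\}$.*

*Now let $1/2<\lambda<1$, $n_Q=0$ and $n_P\ge2$, and allow constants to depend on $\lambda$.*

2. *On $\mathcal C_\lambda(\tau,\psi)$, a rule that knows $\epsilon_P$ has expected excess error at most $CR_P$. A rule that knows no parameter has expected excess error at most $C(\log n_P)^\kappa R_P$.*
3. *In the cube setting, fix $\tau,\zeta>0$ and let $n_P$ be large enough. If a rule has expected excess error at most $n_P^{-\zeta}R_P$ on $\mathcal C_\lambda(0,0)$, then it has expected excess error at least $c(\log n_P)^\kappa R_P$ at some pair in $\mathcal C_0(\tau,0)\subset\mathcal C_\lambda(\tau,0)$.*

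Any rule that is rate-optimal for transfer-exponent zero meets the hypothesis of part 3. Hence a single rule can be rate-optimal for all transfer-exponents when $\lambda\le1/2$, but not when $1/2<\lambda<1$.

**Comparisons with Fujikawa et al. (2024).** Part 1 of Theorem 4 uses the assumptions of their main theorem. Their bound has $\max\{1,\tau/\alpha\}$ and $\max\{1,\psi/\alpha\}$ where (2) has $\tau/\alpha$ and $\psi/\alpha$, and it carries a logarithm when $\alpha\in\{\tau,\psi\}$. Our bound removes both losses. Their rule is tuned with $(\alpha,\beta,\tau,\psi)$, whereas ours uses $(L,\alpha)$. They do not consider certificates or adaptation.

**Example.** Let $\mathcal X=[-1,1]$, $\rho(x,x')=|x-x'|/2$, $L=1$ and $\eta(x)=(1+x)/2$. Let $Q_X$ be uniform on $\mathcal X$ and $P_X$ uniform on $[-s,s]$. The case $s=7/8$ is the example of Fujikawa et al. (2024).

For $\lambda=1-s$, the closure of $\mathcal V_\lambda(x)$ contains $sx$, so (1) holds with $\alpha=\beta=\tau=\psi=1$. For every $s>0$, source labels alone therefore give excess error $O(n_P^{-1/2})$.

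- If $s>1/2$, this rate can also be certified.
- If $s=1/2$ and $1\le n_Q\le n_P$, Theorem 2 gives width $O(n_P^{-1/3}n_Q^{-1/6})$.
- If $s<1/2$, a regression function that follows $\eta$ up to $s$ and then descends with slope $-1/2$ generates the same source data. It has the opposite Bayes label on $(2s,1]$, so no certificate based on source labels alone can have vanishing width.

## 4 Analyses

We now define the procedure of Theorem 2. Given $x$, order the pooled sample by distance from $x$, breaking ties by index, and write $D_i=D(x,X_{(i)})$. For each label $y$, let
$$S_k^y=\sum_{i=1}^k\Big(\mathbb 1\{Y_{(i)}=y\}-\frac12-D_i\Big),\qquad u^y=\min_{1\le k\le n_P+n_Q}\frac{\sqrt{(S_k^y)^2+4k}-S_k^y}{2k}.$$
Each vote is reduced by the largest bias its distance permits. The fraction defining $u^y$ is the positive solution $t$ of $S_k^y+kt=1/t$.

Let $\hat k$ be the largest $k$ with $kD_k^2\le1$, or $1$ if there is none, and put $z=\max\{0,S^0_{\hat k},S^1_{\hat k}\}/\sqrt{\hat k}$. The output is
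$$\hat h(x)\in\operatorname*{arg\,min}_yu^y,\qquad\hat u(x)=K_\delta\min\{u^0,u^1,\tfrac12\}\,e^{-z},\qquad K_\delta=(400/\delta)^2.\tag{3}$$
The minimum measures how costly a mistake at $x$ could be, and distant source labels can make it small. The factor $e^{-z}$ measures how plausible a mistake is given nearby labels. Their product yields the geometric mean in Theorem 2.

### 4.1 Bounding Excess Error by a Noiseless Certificate

Condition on the sample inputs $\mathbf X$ and let $\mu_k^y=\mathbb E[S_k^y\mid\mathbf X]$. Replacing $S$ by $\mu$ in the definitions of $u^y$ and $z$ gives quantities $\ell^y$ and $\bar z$. Put
$$\ell=\min\{\ell^0,\ell^1\},\qquad\bar u=\min\{\ell,\tfrac12\}e^{-\bar z},\qquad W=\max_y\max\{u^y/\ell^y,\ \ell^y/u^y\}.$$

The main obstacle to a sharp bound is the minimization over $k$, for which a union bound would cost a logarithm. With our choice of $u^y$, a relative deviation forces the label noise to cross a single straight line.

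**Theorem 5.** *For every $x$ and $s\ge1$, we have $\Pr(W\ge s\mid\mathbf X)\le4e^{-8(s-1)^2/s}\le4e^{-8(s-2)}$.*

This lets us compare both the actual loss and the reported certificate with $\bar u$.

**Theorem 6.** *The procedure (3) is a certified classifier, and $\mathbb E\hat u(x)\le400K_\delta\,\mathbb E\bar u(x)$. Moreover, $\hat h(x)\ne h^*(x)$ implies $g(x)\le W^2\ell$.*

### 4.2 Bounding via Dissimilarity Measure

Let $c_L=\min\{1,(4L)^{-1/\alpha}\}$.

**Theorem 7.** *Fix $x$, $\lambda\in[0,1]$ and $t\in(0,1/2]$. Write $g=g(x)$ and $w=(1-2\lambda)g+t$. If $0<r\le c_Lw(g+t)^{1/\alpha-1}$, then $r\le1$ and*
$$\Pr(\ell>t)\le\frac4{n_Ptw}\inf_{x'\in\mathcal V_\lambda(x)}\frac1{P_X(B(x',r))}.\tag{4}$$
*The same bound holds with $(n_Q,Q_X)$ in place of $(n_P,P_X)$. In addition, for every $t\in(0,1/2]$,*
$$\mathbb Ee^{-\bar z}\le e^{2-g/(2t)}+\frac2{n_Qt^2\,Q_X(B(x,c_Lt^{1/\alpha}))}.\tag{5}$$

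Integrating these inequalities against $Q_X$ produces the dissimilarities in (1).

### 4.3 Sketch Proof of Theorem 2

Take $\lambda=1/2$, $\theta<1$ and $R_P\le R_Q$. Consider the points with margin of order $a\ge\epsilon_P$, whose mass is $O(a^\beta)$. By (4), source labels limit their contribution to the width to order $R_P^\theta a^{(1+\beta)(1-\theta)}$. This grows with $a$, so the worst case for certification comes from points that are easy to classify.

By (5), target labels suppress the contribution once $a>\epsilon_Q$. The largest term therefore occurs at $a=\epsilon_Q$ and equals $R_P^\theta R_Q^{1-\theta}$.

For the lower bound, we place source mass just outside the vicinity of a peak of $\eta$. Turning the peak into a shallow pit changes the Bayes label there, but changes the source labels only in a thin shell. Appendices A.4 and A.5 give the full arguments.

## 5 Related Work

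Kpotufe and Martinet (2021) and Pathak et al. (2022) obtain minimax rates under conditions on the marginals. The former also adapt to smoothness, at a logarithmic cost. Zamolodtchikov (2026) finds regression rates that multiply powers of the two sample sizes. Those rates are faster than both single-sample rates, whereas our geometric mean lies between them and arises only for certification. The stopping rule of Balsubramani et al. (2019) is the parameter-free rule in part 2 of Theorem 4. Part 3 shows that its logarithm is necessary above the threshold.

Low (1997) showed that honest confidence intervals can be much wider than the error of an adaptive estimator. Armstrong (2015) and Armstrong and Kolesár (2018) study inference at a point under smoothness constraints. Bounding a function outside the data by its extreme extensions goes back to McShane (1934). Statistical treatments of such bounds include Chernozhukov et al. (2013) and Pfister and Bühlmann (2024). The exponent $1/(2+\tau)$ is familiar from pointwise Lipschitz regression with a degenerate design (Gaïffas, 2005).

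Goldwasser et al. (2020) and Klivans et al. (2024) obtain guarantees under arbitrary shift for concept classes by allowing abstention or rejection. Liu et al. (2026) certify selective risk under bounded density ratios. To our knowledge, certification under margin-dependent vicinities has not been studied.

Several of our tools are standard. The index $\hat k$ follows the local balancing idea of Kpotufe (2011), and line-crossing inequalities are surveyed by Howard et al. (2020). The lower bounds use the methods of Le Cam and Assouad (Tsybakov, 2009), moment matching (Lepski et al., 1999), and the asymmetric testing argument of Lepski (1990) and Brown and Low (1996).

## 6 Conclusion

Source labels support learning across any fraction $\lambda<1$ of the margin, but they support certification and free adaptation only up to one half. The vicinity of Fujikawa et al. (2024) is the largest member of this family with the latter two properties. When $\theta<1$, it also has a certification rate of its own.

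**Limitations.** The certificates require known $(L,\alpha)$. The constant $K_\delta$ is chosen for a short proof and is too large for practice, and we report no experiments. A logarithmic gap remains at $\theta=1$. For scalar certificates, a subpolynomial gap remains at $\lambda>1/2$, and the optimal rate at $\lambda=1/2$ is open when $\psi>0$ and $n_Q$ grows.

## A Missing Proofs

Throughout, $\gamma=1-2\lambda$. Sums over $a$ range over $\{2^{-1},2^{-2},\dots\}$, and $G_a=\{x:a/2<g(x)\le a\}$. We use three elementary facts.

First, let $Z_k$ be the partial sums of independent centered variables, each confined to an interval of length one. For $b,b'>0$, Hoeffding's lemma makes $\exp(8b'(Z_k-kb'))$ a supermartingale. The maximal inequality gives
$$\Pr(\exists k:Z_k\ge b+kb')\le e^{-8bb'}.\tag{6}$$

Second, if $N$ is at least a $\mathrm{Binomial}(n,p)$ variable, then $\mathbb E(N+1)^{-1}\le(np)^{-1}$. Hence
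$$\Pr(N\le s)\le2s/(np)\qquad(s\ge1).\tag{7}$$

Third, with $y^*=h^*(x)$ and $g=g(x)$, the Hölder condition gives
$$k(g-2D_k)\le\mu_k^{y^*}\le kg,\qquad\mu_k^{1-y^*}\le-kg.\tag{8}$$

### A.1 Proof of Theorem 5

Condition on $\mathbf X$, fix $y$, and put $Z_k=S_k^y-\mu_k^y$. By definition, $\mu_k^y+k\ell^y\le1/\ell^y$ for every $k$, with equality at some $k^*$.

If $u^y\le t<\ell^y$, then $S_k^y+kt\ge1/t$ for some $k$, and so
$$Z_k\ge(1/t-1/\ell^y)+k(\ell^y-t).$$
If $u^y\ge t>\ell^y$, then $S^y_{k^*}+k^*t\le1/t$, and so
$$-Z_{k^*}\ge(1/\ell^y-1/t)+k^*(t-\ell^y).$$
By (6), either event has probability at most $\exp(-8(t-\ell^y)^2/(t\ell^y))$. Take $t=\ell^y/s$ and $t=s\ell^y$, and add the bounds for both labels. ∎

### A.2 Proof of Theorem 6

Condition on $\mathbf X$, which fixes $\hat k$ and $\bar u$. Suppose that $\hat h(x)\ne y^*$. By (8), $\ell^{1-y^*}\ge g$. Therefore
$$g\le Wu^{1-y^*}=W\min\{u^0,u^1\}\le W^2\ell .$$
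Since $g\le1/2$, we also have $g\le W^2\min\{\ell,1/2\}$.

On the same event, $\bar z\le W$. Indeed, if $\bar z>0$, then (8) shows that $\bar z=\mu/\sqrt{\hat k}$ with $\mu=\mu_{\hat k}^{y^*}\in(0,\hat kg]$. The definition of $\ell$ gives $\ell\le1/\mu$, so $\bar z^2\le g\mu\le g/\ell\le W^2$.

Let $\xi=|S^1_{\hat k}-\mu^1_{\hat k}|/\sqrt{\hat k}$. The centered sums for the two labels are negatives of each other, so $|z-\bar z|\le\xi$. With $\Gamma=2W^2e^{W+\xi}$, we obtain at every $x$
$$2g\,\mathbb 1\{\hat h\ne h^*\}\le\Gamma\bar u,\qquad\bar u/\Gamma\le\hat u/K_\delta\le\Gamma\bar u.\tag{9}$$

Theorem 5 gives $\mathbb E[e^{4W}\mid\mathbf X]\le4e^8$, and Hoeffding's lemma gives $\mathbb E[e^{2\xi}\mid\mathbf X]\le2e^{1/2}$. Since $W^2\le e^W$, the Cauchy–Schwarz inequality yields $\mathbb E[\Gamma\mid\mathbf X]\le400$. This proves the bound on $\mathbb E\hat u(x)$.

Now fix $\nu$ and put $I=\int\bar u\,d\nu>0$. By Markov's inequality, $\int\Gamma\bar u\,d\nu\le400I/\delta$ with probability at least $1-\delta$. On this event, (9) and the Cauchy–Schwarz inequality give
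$$\int\hat u\,d\nu\ge\frac{K_\delta I^2}{\int\Gamma\bar u\,d\nu}\ge\frac{400I}{\delta}\ge\mathcal E_\nu(\hat h).\qquad∎$$

### A.3 Proof of Theorem 7

We have $0<w\le g+t\le1$, so $r\le1$. Put $b=\lambda g+w/4$, which is at least $(g+t)/4$. Then
$$b^{1/\alpha}-(\lambda g)^{1/\alpha}\ge\tfrac w4\,b^{1/\alpha-1}\ge4^{-1/\alpha}w(g+t)^{1/\alpha-1}\ge L^{1/\alpha}r.$$
By the triangle inequality for $\rho$, the set $\{D(x,\cdot)\le b\}$ contains $B(x',r)$ for every $x'\in\mathcal V_\lambda(x)$.

Let $N$ count the sample inputs in this set. If $N\ge2/(tw)$, then (8) gives
$$\mu_N^{y^*}+Nt\ge N(g-2b+t)=Nw/2\ge1/t,$$
and hence $\ell\le t$. Applying (7) to either sample proves (4).

If at least $t^{-2}$ inputs lie in $B(x,c_Lt^{1/\alpha})$, then $\hat k\ge\lfloor t^{-2}\rfloor\ge1/(4t^2)$ and $\hat kD_{\hat k}^2\le1$. By (8), $\bar z\ge g/(2t)-2$. Bounding the probability of the complementary event by (7) proves (5). ∎

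### A.4 Proof of the Upper Bound in Theorem 2

By Theorem 6, it suffices to bound
$$\mathbb E\int\bar u\,dQ_X=\int_0^{1/2}\!\!\int\mathbb E\big[\mathbb 1\{\ell>t\}e^{-\bar z}\big]\,dQ_X\,dt.\tag{10}$$

**The region $t\ge2g(x)$.** Here $w\ge t/2$. Apply (4) with $r=c_Lt^{1/\alpha}/2$, taking $\lambda=0$ for the target sample. By (1), this region contributes at most
$$C\int_0^{1/2}\min\Big\{t^\beta,\frac{t^{-2-\tau/\alpha}}{n_P},\frac{t^{-2-\psi/\alpha}}{n_Q}\Big\}dt\le C\min\{R_P,R_Q\}\le C\mathcal R_\lambda .$$

**The effect of target labels.** We claim that
$$\int_{G_a}\mathbb Ee^{-\bar z}\,dQ_X\le Cq_a,\qquad q_a=\min\{a^\beta,\ \epsilon_Q^\beta(\epsilon_Q/a)^{3/2}\}.\tag{11}$$
For $a\le\epsilon_Q$, this is the noise condition. For $a>\epsilon_Q$, apply (5) with $t=\epsilon_Q^{1/4}a^{3/4}$. The integral is then at most
$$Ca^\beta\exp\big(-\tfrac14(a/\epsilon_Q)^{1/4}\big)+C\epsilon_Q^\beta(\epsilon_Q/t)^{2+\psi/\alpha}\le Cq_a .$$
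Summing two geometric series gives $\sum_aaq_a\le CR_Q$.

**The region $t<2g(x)$.** On $G_a$, substitute $t=av$ with $0<v<2$. By (11), the values $v<2\gamma_-$ contribute at most $C\gamma_-R_Q$ in total. This is a constant multiple of the first term of $\mathcal R_\lambda$.

For $v\ge2\gamma_-$, we have $w\ge a(\gamma_++v)/2$. Thus (4) applies with $r=c_L(a/2)^{1/\alpha}(\gamma_++v)$. The integrand in (10) is at most both $\Pr(\ell>t)$ and $\mathbb Ee^{-\bar z}$, so the remaining contribution is at most $C\sum_aT_a$, where
$$T_a=a\int_0^2\min\Big\{q_a,\ \frac1{n_Pa^{2+\tau/\alpha}\,v(\gamma_++v)^{1+\tau}}\Big\}dv .$$
The first entry of the minimum gives $\sum_aT_a\le CR_Q$. Dropping $\gamma_+$ and splitting the integral where the two entries meet gives
$$T_a\le CR_P^\theta\big(q_a^{1+\tau}a^{\tau-\tau/\alpha}\big)^{1/(2+\tau)}\le CR_P^\theta a^{(1+\beta)(1-\theta)}.\tag{12}$$

**The case $\theta\ge1$.** Use $T_a\le2a^{1+\beta}$ for $a\le\epsilon_P$, and (12) otherwise. The sum is at most $CR_P$ if $\theta>1$, and at most $CR_P\log(2n_P)$ if $\theta=1$.

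**The case $\theta<1$.** The middle expression in (12) is a positive power of $a$ below $\epsilon_Q$ and a negative power above it. Hence $\sum_aT_a\le CR_P^\theta R_Q^{1-\theta}$.

If also $\gamma>0$, define $a_*$ by $a_*^{1+\beta}=\gamma^{-1/\theta}R_P$. By (12), the terms with $a\le a_*$ sum to at most $C\gamma^{1-1/\theta}R_P$. For $a>a_*$, put $p=(a_*/a)^{2+\beta+\tau/\alpha}$ and substitute $v=\gamma y$. This gives
$$T_a\le\gamma a^{1+\beta}\int_0^\infty\min\Big\{1,\frac p{y(1+y)}\Big\}dy\le\gamma a_*^{1+\beta}\,\frac{a_*}{a}\,\big(2+\log(1/p)\big).$$
These terms sum to at most $C\gamma a_*^{1+\beta}=C\gamma^{1-1/\theta}R_P$. We have now bounded $\sum_aT_a$ by a constant times each entry of the minimum in $\mathcal R_\lambda$. ∎

### A.5 Proof of the Lower Bound in Theorem 2

**A common construction.** Let $A=2^{1+1/\alpha}\ge4$, $r_0=1/(4A)$ and $a_0=\min\{1/4,Lr_0^\alpha\}$. Given $a\in(0,a_0]$, put
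$$r_a=(a/L)^{1/\alpha},\qquad q=r_a^{\alpha\beta},\qquad J=\lfloor(r_0/r_a)^{\psi/d}\rfloor,\qquad m=J^d .$$
Then $ca^{-\psi/\alpha}\le m\le r_a^{-\psi}$. Since $\psi\le\tau+\alpha\beta$, we also have $mq\le r_a^{-\tau}$.

Let $x_1,\dots,x_m$ be the points of $Ar_a\{0,\dots,J-1\}^d\subset[0,1/4]^d$, and let $x_0=(1,\dots,1)$. The marginal $Q_X$ gives mass $q/m$ to each grid point and mass $1-q$ to $x_0$.

For $\omega\in[-1,1]^m$, define $\eta_\omega=1/2+f_\omega$ by
$$f_*=\max\Big\{0,\ a_0-D(\cdot,x_0),\ \max_{i\ge1}\big(a-D(\cdot,x_i)\big)\Big\},\qquad f_\omega=\min\Big\{f_*,\ \min_{i\ge1}\big(a\omega_i+D(\cdot,x_i)\big)\Big\}.$$
Each $\eta_\omega$ is $(L,\alpha)$-Hölder with values in $[1/4,3/4]$.

Distinct grid points are at $D$-distance at least $2a$, and $D(x_i,x_0)\ge2a_0$. Consequently, $f_*=a-D(\cdot,x_i)$ on $B(x_i,r_a)$, and $f_*\le D(\cdot,x_i)-a$ outside that ball. It follows that
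$$f_*-f_\omega=\sum_{i=1}^m\big(a(1-\omega_i)-2D(\cdot,x_i)\big)_+.\tag{13}$$
In particular, $f_\omega(x_i)=a\omega_i$ and $f_\omega(x_0)=a_0$. For large $M$, the noise condition therefore holds whenever all $|\omega_i|\ge1/2$.

For $r\in(0,1]$, the ball $B(x_i,r)$ contains at least $\max\{1,\min\{m,(r/(Ar_a))^d\}\}$ grid points. Since $\psi\le d$, this is at least $A^{-d}r^\psi m$. Hence $\Delta_0(Q,Q;r)\le1+A^dr^{-\psi}$.

Every source marginal below gives mass at least $1/4$ to $x_0$, and mass at least $1/(4m)$ to a point $x_i'\in B(x_i,r_a)$ for each $i$. For $r\in[r_a,1]$, the same count gives $P_X(B(x_i,r))\ge cr^\psi$, and thus
$$\Delta_\lambda(P,Q;r)\le\Delta_0(P,Q;r)\le4+Cr^{\alpha\beta-\psi}\le Mr^{-\tau}.$$
So the transfer condition needs checking only for $r<r_a$.

Finally, the Kullback–Leibler divergence between the sample laws for $\omega$ and $\omega'$ satisfies
$$\mathrm{KL}\le6\int(f_\omega-f_{\omega'})^2\,d(n_PP_X+n_QQ_X).\tag{14}$$

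**The source marginal.** Let $e_1$ be the first coordinate vector, $x_i'=x_i+r_ae_1$ and $\bar r=\lambda^{1/\alpha}r_a$. Put mass $1/(4m)$ at each $x_i'$. On each segment $\{x_i+(\bar r+s)e_1:0\le s\le r_a\}$, add a measure whose distribution function in $s$ is $qs^\tau/4$. For $\tau=0$ this is an atom at $s=0$. The segments carry total mass at most $1/4$, and all remaining mass goes to $x_0$.

Suppose that all $|\omega_i|=1$ and $r<r_a$. The point $x_i+(\bar r-r/2)_+e_1$ belongs to $\mathcal V_\lambda(x_i)$, and its $r$-ball contains the part $s\le r/2$ of the segment. Hence $\Delta_\lambda(P,Q;r)\le4+4(2/r)^\tau$, and the pair belongs to $\mathcal C_\lambda(\tau,\psi)$.

**Testing.** The null hypothesis is $\omega=(1,\dots,1)$. For $v\in(0,1]$, the $i$th alternative changes $\omega_i$ to $-v$. The alternative need not belong to the class, because certificates are valid for all Hölder pairs.

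By (13) and the concavity of $s\mapsto s^\alpha$, the two regression functions differ by at most $a(\gamma+v-\alpha s/r_a)_+$ on the $i$th segment. They agree on the rest of the source support. Thus (14) gives
$$\mathrm{KL}\le C(a/\epsilon_P)^{2+\beta+\tau/\alpha}(\gamma+v)_+^{2+\tau}+C(a/\epsilon_Q)^{2+\beta+\psi/\alpha}.$$
Suppose that $R$ and $v$ satisfy
$$0<R\le R_Q,\qquad(\gamma+v)_+\le2(R_P/R)^\theta .\tag{15}$$
Take $a=c_1R^{1/(1+\beta)}$ for a small constant $c_1$. Then $\mathrm{KL}\le1/8$, so the total variation distance is at most $1/4$ by Pinsker's inequality.

Apply Definition 1 with $\nu$ the point mass at $x_i$. The event $\{\hat u(x_i)<2av,\ \hat h(x_i)=0\}$ has probability at most $\delta$ under the null. The event $\{\hat u(x_i)<2av,\ \hat h(x_i)=1\}$ has probability at most $\delta$ under the alternative, hence at most $\delta+1/4$ under the null. Therefore $\mathbb E\hat u(x_i)\ge av/2$ under the null for every $i$, and the width is at least $qav/2\ge cvR$.

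**Rest of the proof.** Each of the following choices satisfies (15).

- Taking $v=1$ and $R=\min\{R_P,R_Q\}$ gives $vR=\min\{R_P,R_Q\}$.
- If $\gamma<0$, taking $v=-\gamma$ and $R=R_Q$ gives $vR=(2\lambda-1)R_Q$.
- If $\theta<1$ and $R_P<R_Q$, take $R=\min\{R_Q,\gamma_+^{-1/\theta}R_P\}$ and $v=(R_P/R)^\theta\in[\gamma_+,1]$. Then $vR=\min\{R_P^\theta R_Q^{1-\theta},\gamma_+^{1-1/\theta}R_P\}$.

The largest of the applicable values is at least $\mathcal R_\lambda/2$. ∎

### A.6 Proof of Theorem 3

**Part 1.** Use the construction above with $\lambda=0$, $v=1$ and $R=\min\{R_P,R_Q\}$. Draw $\omega$ uniformly from $\{-1,1\}^m$. All these pairs lie in $\mathcal C_0(\tau,\psi)$, and changing one coordinate changes the sample law by at most $1/4$ in total variation.

The fraction $F$ of grid points mislabeled by $\hat h$ therefore has mean at least $3/8$, and so $\Pr(F\ge1/16)\ge5/16$. Since $\mathcal E_Q(\hat h)\ge2aqF$, we get $\mathbb E\,\mathcal E_Q(\hat h)\ge3aq/4$ and $\Pr(\hat U\ge aq/8)\ge1/16$. Both claims follow from $aq\ge cR$.

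**Part 2.** We have $\mathcal C_\lambda(\tau,0)\subset\mathcal C_\lambda(\tau,\psi)$. For $\psi=0$ the construction has $m=1$, so $\hat U/q$ is a valid bound on the loss at $x_1$. The testing argument applies with $\hat U/q$ in place of $\hat u(x_1)$.

**Part 3.** By part 2 we may assume $\psi>0$. Fix $\lambda'\in(1/2,\lambda)$ and $\omega_+\in(\lambda'/\lambda,1)$, and put $\omega_-=1-2\lambda'<0$. Note that $\omega_+>1/2$.

Let $P_X$ give mass $1/(4m)$ to each $x_i'=x_i+(\lambda')^{1/\alpha}r_ae_1$, and the rest to $x_0$. By (13), the source law is the same for all $\omega\in[\omega_-,1]^m$. If $\omega\in[\omega_+,1]^m$, then $x_i'\in\mathcal V_\lambda(x_i)$. Hence $\Delta_\lambda(P,Q;r)\le4+4mq\le8r^{-\tau}$ for $r<r_a$, and the pair lies in the class.

Let $K=\lceil\sqrt{\log(n_Q+3)}\rceil$, and let $t_0,\dots,t_K$ be equally spaced from $\omega_+$ to $1$. Lagrange interpolation gives coefficients $l_j$ with $p(\omega_-)=\sum_jl_jp(t_j)$ for every polynomial $p$ of degree at most $K$. They satisfy
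$$\sum_j|l_j|\le\Big(\frac{2K}{1-\omega_+}\Big)^K\sum_j\frac1{j!(K-j)!}\le\Big(\frac{4e}{1-\omega_+}\Big)^K .$$
Put $\pi=1/\sum_j(l_j)_+\ge e^{-CK}$. Let $\Pi_0$ give mass $\pi(l_j)_+$ to $t_j$. Let $\Pi_1$ give mass $\pi(l_j)_-$ to $t_j$ and mass $\pi$ to $\omega_-$. These are probability measures with the same first $K$ moments. Draw the coordinates of $\omega$ independently, either all from $\Pi_0$ or all from $\Pi_1$.

Given that $N_i$ target inputs equal $x_i$, their labels have density $\int\prod_j(1+2at(2Y_j-1))\,\Pi(dt)$ with respect to the uniform law, where $\Pi$ is the prior in use. Expanding the product in orthonormal monomials bounds the squared $L^2$ distance between the two densities by $4\sum_{k>K}\binom{N_i}k(2a)^{2k}$.

Put $s=4a^2n_Qq/m$. Since $\mathbb E\binom{N_i}k\le(n_Qq/m)^k/k!$, Jensen's inequality and summation over $i$ bound the total variation distance between the two mixtures by
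$$m\Big(\sum_{k>K}s^k/k!\Big)^{1/2}\le ms^{(K+1)/2},\qquad\text{provided }s\le1 .$$

Choose $a=\epsilon_Qe^{-C_1K}$. Then
$$ce^{C_1K\psi/\alpha}\le m\le Ce^{K^2+C_1K\psi/\alpha},\qquad s\le Ce^{-C_1K(2+\psi/\alpha)}.$$
For a large constant $C_1$, we thus have $a\le a_0$, total variation at most $1/8$, and $m\pi\ge32$. By Chebyshev's inequality, under $\Pi_1$ at least $m\pi/2$ coordinates equal $\omega_-$ with probability at least $7/8$.

Let $\Theta=aq\pi|\omega_-|/4$, and let $H$ be the event that $\hat h$ assigns label $0$ to more than $m\pi/4$ grid points. Under $\Pi_0$, the event $H$ forces $\mathcal E_Q(\hat h)\ge\Theta$. Under $\Pi_1$, its complement forces the same inequality outside an event of probability at most $1/8$. Splitting according to $H$, we find that under $\Pi_0$
$$\Pr(\hat U<\Theta)\le\delta+\big(\delta+\tfrac18+\tfrac18\big)\le\tfrac34 .$$
Hence $\mathbb E\hat U\ge\Theta/4\ge R_Qe^{-CK}$ at some pair in the class. ∎

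### A.7 Proof of Theorem 4

**Part 1.** Let $x\in G_a$ and $t_j=a4^{-j}/8$. By Theorem 6, an error at $x$ implies that, for some $j\ge0$, both $\ell>g4^{-j-1}\ge t_j$ and $W\ge2^j$. Since $\ell$ depends only on $\mathbf X$, Theorem 5 gives
$$\Pr(\hat h(x)\ne h^*(x))\le\sum_{j\ge0}4e^{-8(2^j-2)}\Pr(\ell>t_j).$$
Apply (4) to both samples with $\lambda=1/2$, $w=t_j$ and $r=c_Lt_j^{1/\alpha}$. After integration over $G_a$, the series in $j$ converges. Together with the noise condition, this yields
$$\mathbb E\,\mathcal E_Q(\hat h)\le C\sum_aa\min\Big\{a^\beta,\frac{a^{-2-\tau/\alpha}}{n_P},\frac{a^{-2-\psi/\alpha}}{n_Q}\Big\}\le C\min\{R_P,R_Q\}.$$

**Part 2.** Write $n=n_P$ and $F_k=\sum_{i\le k}(Y_{(i)}-1/2)$. Given thresholds $b_k$, stop at the first $k$ with $|F_k|>b_k$ and predict $\mathbb 1\{F_k>0\}$. Predict arbitrarily if there is no such $k$.

By symmetry, suppose that $\eta(x)>1/2$. Put $g'=(1-\lambda)g/2$, and let $N$ count the inputs with $D(x,\cdot)\le g-g'$. For $k\le N$, the conditional mean of $F_k$ is at least $kg'$. Moreover, $N$ is binomial with success probability at least
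$$p(x)=\sup_{x'\in\mathcal V_\lambda(x)}P_X\big(B(x',c_L(g')^{1/\alpha})\big).$$

First take $b_k=1/\epsilon_P$. By (6), except with probability $e^{-4g'/\epsilon_P}$, we have $F_k>kg'/2-1/\epsilon_P$ for all $k\le N$. The prediction is then correct if $N\ge4/(g'\epsilon_P)$. Using (7) on $\{g>\epsilon_P\}$, we obtain
$$\mathbb E\,\mathcal E_Q(\hat h)\le C\epsilon_P^{1+\beta}+C\sum_aa^{1+\beta}e^{-ca/\epsilon_P}+\frac{C\Delta_\lambda(P,Q;c\epsilon_P^{1/\alpha})}{n\epsilon_P}\le CR_P .$$

Next take $b_k=\sqrt{k\log n}$. By Hoeffding's inequality and a union bound, $F_k\ge kg'-b_k$ for all $k\le N$, except with probability $1/n$. The prediction is then correct if $N>4\log n/(g')^2$. By (7), the error probability is at most $1/n+C\log n/(ng^2p(x))$. Summing over the sets $G_a$ as in part 1 gives $C(\log n/n)^\kappa$.

**Part 3.** Use the common construction with $\psi=0$, so that $m=1$, and take $\lambda'$, $\omega_-$ and $x_1'$ as in A.6. Reduce $q$ to $(|\omega_-|a/L)^\beta$, so that the noise condition holds for both $\omega_1=1$ and $\omega_1=\omega_-$. Let $P_X$ give mass $1/4$ to $x_1'$, mass $qr_a^\tau/4$ to $x_1$, and the rest to $x_0$.

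For $\omega_1=1$, we have $\Delta_\lambda\le4$ at every radius, so the pair lies in $\mathcal C_\lambda(0,0)$. For $\omega_1=\omega_-$, we have $\Delta_0\le4+4r_a^{-\tau}$ at radii below $r_a$, so the pair lies in $\mathcal C_0(\tau,0)$. Denote the two sample laws by $\mathbb P_+$ and $\mathbb P_-$, respectively.

On the source support, the two regression functions differ only at $x_1$. Choose $a=c_2(\log n/n)^{1/(2+\beta+\tau/\alpha)}$ with $c_2$ small. Then (14) gives $\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le(\zeta/4)\log n$.

Let $E=\{\hat h(x_1)=0\}$. For large $n$ we have $2aq\ge R_P$, so the hypothesis on the rule gives $\mathbb P_+(E)\le n^{-\zeta}$. By the data processing inequality,
$$\mathbb P_-(E)\,\zeta\log n\le\mathrm{KL}(\mathbb P_-\|\mathbb P_+)+\log2 .$$
Thus $\mathbb P_-(E)\le1/2$ for large $n$. Under $\mathbb P_-$ the Bayes label at $x_1$ is $0$, so the expected excess error is at least $|\omega_-|aq\ge c(\log n)^\kappa R_P$. ∎
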